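# Statistical limits on counting linear latent features from the histogram of correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The histogram of pairwise correlations has been proposed as a way to count the latent features behind $N$ variables observed $T$ times. We determine how well any method based on this histogram can do in the Gaussian linear model with $m\le N$ features and an unknown signal-to-noise ratio of order one. We take $T>2N$, and our lower bounds also assume $T\le m^{3-\eta}$ for some $\eta>0$. For $1\ll m\ll\sqrt N$, three moments give $m$ with vanishing relative error. For $\sqrt N\lesssim m\ll N$, the best factor within which $m$ can be guaranteed is exactly 3. For $m\asymp N$, no constant factor can be guaranteed. The factor 3 comes from explicit pairs of models whose numbers of features differ by any ratio below 9. The proof shows that the unlabeled correlations are close in total variation to conditionally independent draws from one density. For pure noise, they are close to independent Beta variables as soon as $T>N$.

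---

*Introduction.* Recordings of many variables are often explained by a smaller number of latent features, and a first task of data analysis is to count them. Fleig and Nemenman [1] studied two diagnostics for this in a Gaussian linear model: the eigenvalues of the correlation matrix and the histogram of its entries. They approximated the histogram by a Beta density and proposed reading the number of features from it, noting that this gets harder as the number grows. They left the estimation of the signal-to-noise ratio open. Later work has developed the spectral side of the model [2], and related angle statistics are used to estimate intrinsic dimension [3].

Could a better formula for the density, or a better way of fitting it, always recover the number of features? To rule this out one needs the joint law of all the correlations, which are strongly dependent. Existing results describe the limiting shape of their histogram [4] and their extremes [5]. For pure noise, the labeled entries are close in total variation to independent variables only when $T\gg N^3$ [6], with smaller thresholds for suitable subsets of entries [7]. We know of no corresponding result for the unlabeled entries.

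Here we prove that erasing the labels removes almost all of the dependence, already for $T$ of order $N$. We use this to find the best approximation factor that the histogram allows.

*The model and its regimes.* As in [1], the $T\times N$ data matrix is
$$\mathbf X=\mathbf U\mathbf V+\sigma\mathbf R .$$
The matrices $\mathbf U$ ($T\times m$), $\mathbf V$ ($m\times N$) and $\mathbf R$ have independent centered Gaussian entries. After rescaling, these have unit variance and $\mathsf{SNR}=m/\sigma^2$. We write
$$\theta=\frac{\mathsf{SNR}}{1+\mathsf{SNR}},\qquad u=\frac{\theta^2}{m},\qquad s=\frac1\theta-2=\frac1{\mathsf{SNR}}-1 .$$
The correlation of two columns is $c(x,y)=x\cdot y/(|x||y|)$. The *histogram* $\mathcal H$ is the unordered list of the $n=\binom N2$ correlations, known to infinite precision. Our lower bounds therefore apply to every choice of bins.

Except where we discuss pure noise, $N,m\to\infty$, $m\le N$, $T>2N$, and $\theta$ stays in a compact subset of $(0,1)$. The lower bounds also use
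$$m\gtrsim\sqrt N,\qquad T\le m^{3-\eta}\quad\text{for a fixed }\eta\in(0,1].\tag{1}$$
This allows both constant $N/T$ and $N/T\to0$.

Fix sequences $T$ and $\mu\to\infty$ with $\mu\le N$. An estimator $\hat m(\mathcal H)$ may depend on $N,T,\mu$. It *achieves the factor* $A$ if
$$\mathbb P(m/A\le\hat m\le Am)\to1$$
along every sequence of models with $m\asymp\mu$ and with $\mathsf{SNR}$ converging in $(0,\infty)$. Let $A_*$ be the infimum of the achievable factors.

**Theorem 1.** *For $T>2N$ and fixed $\eta>0$,*
$$A_*=\begin{cases}1,&1\ll\mu\ll\sqrt N,\\ 3,&\sqrt N\lesssim\mu\ll N\ \text{ and }\ T\le\mu^{3-\eta},\\ \infty,&\mu\asymp N\ \text{ and }\ T\le\mu^{3-\eta}.\end{cases}$$

*Shape of the histogram.* Appendix A shows that, to leading order, a correlation has variance $u+T^{-1}$ and excess kurtosis $6\gamma_0$, where
$$\gamma_0=\frac{u^3(s^2-2)-T^{-1}(2u+T^{-1})^2}{(u+T^{-1})^2}.\tag{2}$$
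These two quantities determine $u$ and $s^2$. The number of features,
$$m=\frac1{u(2+s)^2},$$
also depends on the sign of $s$.

The sign first appears in the standardized sixth cumulant, at order $m^{-2}$, while $s^2$ appears at order $m^{-1}$. A sample of size $n$ resolves changes of order $1/N$. This explains the two thresholds in Theorem 1. Appendix A gives the estimators that prove its upper bounds.

*Independence of unlabeled correlations.* For the lower bounds we must show that $\mathcal H$ contains no other useful information. Given $\mathbf U$ and $\mathbf X$, define a distribution $\bar\nu$ as follows. Pick a pair of columns at random. In one of them, randomize the signs of the components along the $m$ left singular vectors of $\mathbf U$, and randomly rotate the component orthogonal to these vectors. Then record the correlation of the pair.

**Theorem 2.** *Under (1), the law of $\mathcal H$ is within $o(1)$ in total variation of the law of $n$ unordered draws from $\bar\nu$, independent given $\bar\nu$.*

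*For pure noise, $\mathbf X=\mathbf R$, the same holds whenever $T>N\to\infty$. In that case $\bar\nu$ is the Beta density proportional to $(1-c^2)^{(T-3)/2}$.*

The second statement fails for every $T<N$, because some arrangement of the correlations then forms a singular correlation matrix.

The proof, in Appendices B and C, replaces one row of correlations at a time by independent entries. Row-by-row arguments are standard for labeled Wishart matrices [7,8]. We control a single unlabeled row by the cycle expansion from the broken sample problem [9,10]. The rows already replaced then dilute the error of the next replacement, much as unmatched points do in [10]. The last step uses a theorem of Han and Niles-Weed [11].

*Twin models.* Changing the sign of $s$ at fixed $u$ now gives the example behind the factor 3.

**Theorem 3.** *Fix $\theta,\theta'\in(0,1)$, let $m'=\lfloor m\theta'^2/\theta^2\rfloor$, and assume that $m,m'\le N$ both satisfy (1). There are priors on the two signal fractions, supported within $O(N^{-1/2})$ of $\theta$ and $\theta'$, for which the laws $P,P'$ of $\mathcal H$ satisfy the following.*

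*(a) If $1/\theta+1/\theta'=4$, then $\limsup\mathrm{TV}(P,P')<1$. If also $m\gg\sqrt N$, then $\mathrm{TV}(P,P')\to0$.*

*(b) If $m\asymp N$, then $\limsup\mathrm{TV}(P,P')<1$ for arbitrary $\theta,\theta'$.*

The condition in (a) reads $\mathsf{SNR}^{-1}+\mathsf{SNR}'^{-1}=2$, and it gives $m/m'\to(4\theta-1)^2$. Thus an almost noiseless data set has a twin with $\mathsf{SNR}\approx1/2$ and almost nine times fewer features. Appendix D proves Theorem 3 and deduces the lower bounds of Theorem 1.

*Discussion.* In the range (1), no refinement of the Beta approximation can make the histogram a consistent estimator of $m$. The information is lost with the labels. For $m\ll N$, Weyl's inequality shows that the $m$th eigenvalue of $\mathbf X^T\mathbf X$ exceeds the next by a factor of order $N/m$, so the spectrum separates the twins easily.

It matters that $\mathsf{SNR}$ is unknown, since otherwise the variance alone estimates $m$ consistently. We use the upper bound on $T$ to smooth out the algebraic relations among the correlations, and we do not claim that the exponent 3 in (1) is optimal. Bounded $m$ and non-Gaussian features are not covered.

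## Appendix A: Moments of the histogram and the upper bounds

Below, $C$ and $c_0$ are positive constants that may change from line to line. All estimates are uniform for $\theta$ in compact subsets of $(0,1)$.

### 1. Conditioning on the features

Given $\mathbf U$, the columns $x_1,\dots,x_N$ are independent Gaussian vectors with covariance proportional to
$$K_\theta=\frac{\theta}{mT}\mathbf U\mathbf U^T+\frac{1-\theta}{T}\mathbf I .$$
Correlations do not depend on scale, so we use $K=K_\theta/\operatorname{tr}K_\theta$ and work in its eigenbasis.

Since $m<T/2$, the eigenvalues of $\mathbf U^T\mathbf U/T$ lie in $[1/20,4]$ with probability tending to one. We condition on such a $\mathbf U$. Then $K$ has $m$ eigenvalues $k_t\asymp1/m$, and its other $d=T-m>N$ eigenvalues equal a common value $k_0\asymp1/T$. Put
$$t_p=\operatorname{tr}K^p,\qquad r_p=t_p/t_2^{p-1},\qquad\gamma=t_2(r_4-4r_3+2).$$

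The normalized traces of powers of $\mathbf U^T\mathbf U/T$ equal the Marčenko–Pastur moments up to $O_P((mT)^{-1/2})$. With this relative error,
$$t_2\simeq u+\frac1T,\qquad t_3\simeq\frac{u^2}\theta+\frac{3u}T+\frac1{T^2},\qquad t_4\simeq\frac{u^3}{\theta^2}+\Big(\frac4\theta+2\Big)\frac{u^2}T+\frac{6u}{T^2}+\frac1{T^3}.$$
Substituting into $\gamma t_2^2=t_4-4t_3t_2+2t_2^3$ gives
$$\gamma=\gamma_0+O_P(m^{-3/2}T^{-1/2}).\tag{A1}$$

### 2. Expansion of the moments

For independent $x,y\sim\mathcal N(0,K)$, set $\tau=\sqrt{t_2}$, $Z=x\cdot y/\tau$, $Y_1=|x|^2-1$ and $Y_2=|y|^2-1$. Then
$$c^{2j}/t_2^j=Z^{2j}(1+Y_1)^{-j}(1+Y_2)^{-j}.$$
Expand to fifth order in $Y_1,Y_2$. The remainder has expectation $O(\tau^6)$. On the exponentially unlikely event $|Y_1|+|Y_2|>1/2$, we use $|c|\le1$ for this bound.

A joint cumulant of order $p\ge2$ of $Z,Y_1/\tau,Y_2/\tau$ is a numerical constant times $r_p\tau^{p-2}$. The expected Taylor polynomial is therefore a polynomial in the $r_p$ and in $\tau$, and by parity it is even in $\tau$. In units of $(2j-1)!!$ and up to $O(t_2^2)$,
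$$\mathbb EZ^{2j}=1+j(j-1)r_4t_2,\quad\mathbb EZ^{2j}Y_i=2jr_3t_2,\quad\mathbb EZ^{2j}Y_i^2=2t_2,\quad\mathbb EZ^{2j}Y_1Y_2=0.$$
Hence, for universal polynomials $G_j=G_j(r_3,\dots,r_6)$,
$$\log\frac{\mathbb Ec^{2j}}{(2j-1)!!}=j\big[\log t_2+4t_2(1-r_3)\big]+j(j-1)\gamma+t_2^2G_j+O(m^{-3}).\tag{A2}$$
This used only $\operatorname{tr}K=1$ and $\|K\|\lesssim1/m\lesssim t_2$.

Next let $\zeta(y)=y^TKy/(t_2|y|^2)-1$, which is $O(m^{-1/2})$ in every $L^p$. Given $y$, we have $x\cdot y/|y|=\sqrt{t_2(1+\zeta)}\,z$ with $z$ standard Gaussian. Both $\mathbb Ez^{2j}Y_1$ and $\mathbb Ez^{2j}Y_1^2$ are $O(1/m)$, so
$$\mathbb E[c^{2j}\mid y]=(2j-1)!!\,t_2^j(1+\zeta)^j\big(1+O(1/m)\big).$$

Let $M_j$ be the average of $c^{2j}$ over $\mathcal H$, and let $\ell_j=\log[M_j/(2j-1)!!]$. Apply Hoeffding's decomposition to the U-statistic $M_j/[(2j-1)!!\,t_2^j]$. Its linear part is $j\bar\zeta+O_P(1/(m\sqrt N))$, where
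$$\bar\zeta=\frac2N\sum_i\big(\zeta(x_i)-\mathbb E\zeta\big)=O_P\big((mN)^{-1/2}\big).$$
Its degenerate part is $O_P(1/N)$ times the standard deviation of the kernel, which is bounded. Taking logarithms,
$$\ell_j=j\Lambda+j(j-1)\gamma+t_2^2G_j+O_P\Big(\frac1{m^3}+\frac1{m\sqrt N}\Big)+O_P\Big(\frac1N\Big),\tag{A3}$$
with $\Lambda=\log t_2+4t_2(1-r_3)+\bar\zeta$.

### 3. The estimators

Let $m\ll N$. In probability, $M_1/u\to1$, $t_2/u\to1$ and $r_p\to\theta^{2-p}$. By (A3),
$$S_2:=2+\frac{\ell_2-2\ell_1}{2M_1}\to s^2 .$$
For $\hat m=3/[M_1(2+\sqrt{|S_2|})^2]$ we obtain
$$\frac{\hat m}m\to\frac{3(2+s)^2}{(2+|s|)^2}\in(1/3,3],$$
because $s>-1$. Thus $A_*\le3$.

For $m\ll\sqrt N$ we also need $G_3-3G_2+3G_1$ at $r_p=\theta^{2-p}$. To find it, apply (A2) to a matrix with $m$ eigenvalues $\theta/m$ and $d$ eigenvalues $(1-\theta)/d$, and let $d\to\infty$. In this limit $c=\rho\sqrt{QQ'}$ with independent factors. Here $\rho$ is the cosine of a random angle in $\mathbb R^m$, and $Q,Q'$ are copies of $\theta Y/(\theta Y+1-\theta)$ with $Y=\chi^2_m/m$.

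Since $\mathbb E\rho^{2j}=(2j-1)!!/\prod_{i=0}^{j-1}(m+2i)$, the third difference in $j$ of the left side of (A2) is
$$4m^{-2}+2\kappa_3(\log Q)+o(m^{-2}),$$
where $\kappa_3$ is the third cumulant. To leading order, $\log Y$ has variance $2/m$ and third cumulant $-4/m^2$. The first two derivatives of $\log Q$ with respect to $\log Y$ at $Y=1$ are $1-\theta$ and $-\theta(1-\theta)$. Taylor expansion gives
$$m^2\kappa_3(\log Q)\to-4(1-\theta)^3(1+3\theta).$$
Dividing the third difference by $t_2^2=\theta^4/m^2$, we get
$$G_3-3G_2+3G_1=24-48s^2-32s^3-4s^4 .$$

When $m\ll\sqrt N$, the errors in (A3) are $o_P(m^{-2})$. Therefore
$$S_3:=\frac1{32}\Big[24-48S_2-4S_2^2-\frac{\ell_3-3\ell_2+3\ell_1}{M_1^2}\Big]\to s^3 .$$
The estimator $\hat m=1/[M_1(2+S_3^{1/3})^2]$ satisfies $\hat m/m\to1$, so $A_*=1$.

## Appendix B: Densities of one and two correlations

From now on we assume (1). A quantity is *negligible* if it is at most $\exp(-N^{c_0})$ for large $N$. Put $L=\log N$ and $I=[-L,L]$, and let $\varphi$ be the standard normal density. Negligible quantities stay negligible after multiplication by $e^{CL^2}$.

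Fix $v$ with $t_2/v=1+O(m^{-1/4})$. We measure correlations, including those drawn from $\bar\nu$, by $\xi=c/\sqrt v$.

Write $x(1),\dots,x(m)$ for the first $m$ coordinates of $x$, and $x^\circ\in\mathbb R^d$ for the rest. The group $\mathcal G=\{\pm1\}^m\times O(d)$ preserves $\mathcal N(0,K)$. Let $\nu_{xy}$ be the law of $\xi(gx,y)$ for uniform $g\in\mathcal G$. It is symmetric in $x,y$ and depends only on their orbits. The average of $\nu_{x_ix_l}$ over all pairs is $\bar\nu$.

Explicitly, $\nu_{xy}$ is the law of $\sum_{t\le m}\pm\alpha_t+\beta w$, with independent signs and
$$\alpha_t=\frac{x(t)y(t)}{|x||y|\sqrt v},\qquad\beta=\frac{|x^\circ||y^\circ|}{|x||y|\sqrt{dv}} .$$
Here $w$ is one coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Its density is $f_d(w)\propto(1-w^2/d)^{(d-3)/2}$.

We use the standard tail bound for Gaussian polynomials: one of degree at most four deviates from its mean by $\lambda$ standard deviations with probability at most $Ce^{-c_0\sqrt\lambda}$.

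### 1. One correlation, given the orbits

**Lemma 1.** *Outside an event of negligible probability for the orbits of $x,y$, uniformly for $a\in I$,*
$$\nu_{xy}(a)=\varphi(a)\Big[1+\sum_{j=2}^{96}h_j\mathrm{He}_j(a)+O(N^{-3})\Big],\qquad h_j=\frac1{j!}\int\mathrm{He}_j\,d\nu_{xy}=O(m^{-1/4}),$$
*where $\mathrm{He}_j$ are the Hermite polynomials.*

*Proof.* By the tail bound, outside a negligible event,
$$\sum_t\alpha_t^2+\beta^2=1+O(m^{-1/4}),\quad\max_t|\alpha_t|\le m^{-1/4},\quad\beta^2\gtrsim m/T,\quad\tfrac12\le|x||y|\le2 .$$
The product formula for Bessel functions gives $\mathbb Ee^{zw}=\prod_i(1+b_iz^2)$ with $b_i>0$. The second and fourth moments of $w$ give $\sum b_i=1/2$ and $\sum b_i^2=1/(2d+4)$.

Consider the even entire function $h(z)=e^{-z^2/2}\int e^{za}d\nu_{xy}(a)=\sum_jh_jz^j$. For $|z|\le m^{1/8}$,
$$\log h(z)=O(m^{-1/4}|z|^2)+O\Big(\big(\textstyle\sum_t\alpha_t^4+d^{-1}\big)|z|^4\Big)=O(1).$$
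Cauchy's estimate gives $h_j=O(m^{-j/8})$. On $|z|\le2m^{1/16}$, the terms of degree above 96 therefore sum to $O(m^{-6})=O(N^{-3})$.

Fourier inversion along $\operatorname{Re}z=a$ gives
$$\nu_{xy}(a)=\varphi(a)\int h(a+i\omega)\varphi(\omega)\,d\omega ,$$
and $\int(a+i\omega)^j\varphi(\omega)d\omega=\mathrm{He}_j(a)$. It remains to show that the range $|\omega|>m^{1/16}$ contributes negligibly.

Two integrations by parts, using $|f_d''(w)|\le C(1+w^2)e^{-w^2/4}$, give $|\mathbb Ee^{zw}|\le Ce^{C(\operatorname{Re}z)^2}/|z|^2$. Also
$$|\cosh\alpha_t(a+i\omega)|^2=\cosh^2(\alpha_ta)-\sin^2(\alpha_t\omega).$$
So the contribution of this range is at most
$$e^{CL^2}\beta^{-2}\int_{|\omega|>m^{1/16}}\exp\Big(-\frac14\sum_t\sin^2(\alpha_t\omega)\Big)\frac{d\omega}{\omega^2}.$$

Substitute $\omega=|x||y|\omega'$ and enlarge the range to $|\omega'|>m^{1/16}/2$. The arguments of the sines become independent. Each has the form $\lambda z_1z_2$, with $z_1,z_2$ standard Gaussian and $|\lambda|\asymp|\omega'|/\sqrt m$. Since
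$$\mathbb E\sin^2(\lambda z_1z_2)=\tfrac12\big[1-(1+4\lambda^2)^{-1/2}\big],$$
the exponential has expectation at most $\exp(-c_0\min(\omega'^2,m))$. Markov's inequality finishes the proof. ∎

### 2. Two correlations sharing a column

Call $y$ *typical* if, with suitable fixed constants,
$$|y|^2=1+O(m^{-1/4}),\quad y^TKy=v\big(1+O(m^{-1/4})\big),\quad|y^\circ|\ge c_0,\quad\sum_{t\le m}y(t)^4\le C/m .$$
This is a property of the orbit, and it fails with negligible probability.

Fix a typical $y$ and let $y'=gy$ with $g$ uniform. Let $\psi$ be the angle between $y^\circ$ and $y'^\circ$. For $x\sim\mathcal N(0,K)$, let $p_y$ be the density of $\xi(x,y)$, and let $p_{yy'}$ be that of $(\xi(x,y),\xi(x,y'))$. Put $\delta=\eta/5$ and $\varepsilon=L^2m^{-\delta}$.

**Lemma 2.** *Uniformly for $a,b\in I$:*

*(i) $p_y(a)=\varphi(a)(1+O(\varepsilon))$.*

*(ii) Except with probability $\exp(-c_0m^{1-2\delta})$ over $g$, we have $p_{yy'}(a,b)=\varphi(a)\varphi(b)(1+O(\varepsilon))$.*

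*(iii) Whenever $\sin\psi>0$, we have $p_{yy'}(a,b)\le C\sqrt{T/m}\,\varphi(a)/\sin\psi$.*

*Proof.* Given $x(1),\dots,x(m)$ and $|x^\circ|$, the pair of correlations is a translate of
$$\beta\,(w,\ w\cos\psi+w'\sin\psi),\tag{B1}$$
where $(w,w')$ has a bounded density proportional to $(1-(w^2+w'^2)/d)^{(d-4)/2}$. A $\mathcal G$-invariant event $E$ for $x$ thus contributes at most $C\,\mathbb E[1_E\beta^{-2}]/\sin\psi$ to $p_{yy'}$, and at most $C\,\mathbb E[1_E\beta^{-1}]$ to $p_y$. Since $\mathbb E\beta^{-4}\lesssim(T/m)^2$, these expectations are negligible when $\mathbb P(E)$ is.

For (ii), write
$$y^TKy'=\sum_{t\le m}\pm k_ty(t)^2+k_0|y^\circ|^2\cos\psi .$$
Hoeffding's inequality and concentration on the sphere give $|\cos\psi|\le m^{-\delta}$ and $|y^TKy'|\le Cvm^{-\delta}$, except with the stated probability.

In that case the pair equals $Dz/|x|$, where $z$ is a standard Gaussian vector in $\mathbb R^2$ and $D=\mathbf I+O(m^{-\delta})$. We can write $x=x^\perp+\Gamma z$, with $x^\perp$ independent of $z$ and $\|\Gamma\|\le\|K\|^{1/2}\lesssim m^{-1/2}$.

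The invariant event $\big||x|-1\big|>m^{-1/4}$ contributes negligibly. Off this event, a pair in $I^2$ requires $|z|\le4L$ and $\big||x^\perp|-1\big|\le2m^{-1/4}$. The condition on $x^\perp$ fails with negligible probability. When it holds, the map $z\mapsto Dz/|x|$ fixes the origin and has derivative $\mathbf I+O(m^{-\delta})$ on $|z|\le4L$. It is therefore injective there, and its image covers $I^2$. Changing variables proves (ii). The same argument in one dimension proves (i).

For (iii), separate the cases $w^2\le d/2$ and $w^2>d/2$. This shows that the density of $(w,w')$ is at most $Cf_d(w)+C2^{-d/2}$. On the event $\beta\ge c_0\sqrt{m/T}$, Eq. (B1) then bounds the conditional density of the pair by $C\sqrt{T/m}/\sin\psi$ times that of its first entry, plus a negligible multiple of $1/\sin\psi$. The complementary event is invariant and negligible. Averaging and using (i) proves (iii). ∎

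## Appendix C: Independence of unlabeled correlations

We prove Theorem 2. An unordered list is identified with a uniformly shuffled vector.

First replace every entry outside $I$ by an independent draw from $\varphi$ conditioned on $I$. By Lemma 1, an entry is affected with probability $O(N^{-3})$, so a list of $n$ entries changes with probability $o(1)$.

Both lemmas survive this truncation. It adds $O(N^{-3})\varphi$ to $\nu_{xy}$ and $O(\varepsilon)\varphi$ to $p_y$. By Lemma 2(i), it always adds $O(\varphi(a)\varphi(b))$ to $p_{yy'}$, and it adds only $O(\varepsilon)\varphi(a)\varphi(b)$ in case (ii).

Next divide $I$ into equal dyadic bins, so that entries take finitely many values. Our bounds do not depend on the bin width. They pass to the unbinned laws because total variation is the limit of its values over these partitions.

### 1. A single row

Let $y$ be uniform on a fixed typical orbit, and write $p=p_y$. Let $x_1,\dots,x_k$ be independent columns, with $k<N$. Given these columns, let $F$ be the density of the shuffled row $(\xi(x_i,y))_{i\le k}$ with respect to $p^{\otimes k}$. Its average over the columns is 1. We claim that
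$$\mathbb E\|F-1\|^2_{L^2(p^{\otimes k})}=O(\varepsilon L).\tag{C1}$$

Take an independent copy $y'$ of $y$, and define the stochastic matrix $\Pi(a,b)=p_{yy'}(a,b)/p(a)$. Expand the square and average over the independent columns. With $\pi$ a uniform permutation of $\{1,\dots,k\}$,
$$\mathbb E\|F\|^2=\mathbb E_{y,y'}\mathbb E_\pi\sum_{a_1,\dots,a_k}\prod_{i=1}^k\Pi(a_i,a_{\pi(i)})=\mathbb E_{y,y'}\mathbb E_\pi\prod_{\text{cycles }O\text{ of }\pi}\operatorname{tr}\Pi^{|O|}.$$
Each trace is at most $B:=\sum_b\max_a\Pi(a,b)$, and $B\ge1$. The generating function for the number of cycles gives
$$\mathbb E_\pi B^{\#\text{cycles}}=\prod_{i=1}^k\Big(1+\frac{B-1}i\Big)\le(ek)^{B-1}.$$

In case (ii) of Lemma 2, $B=1+O(\varepsilon)$, so this case contributes at most $1+O(\varepsilon L)$.

Otherwise, (iii) gives
$$B\le B_0\max\Big(1,\frac1{2\sin\psi}\Big),\qquad B_0=CL\sqrt{T/m}\le CLm^{1-\eta/2}.$$
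The density of $\psi$ is at most $C\sqrt d\,\sin^{d-2}\psi$, and $k\le d-2$. Hence
$$\mathbb E\big[(2\sin\psi)^{-k};\ \sin\psi<1/2\big]\le C\sqrt d\,2^{-d}.$$
The exceptional pairs $y,y'$ therefore contribute at most
$$(eN)^{B_0}\big[\exp(-c_0m^{1-2\delta})+C\sqrt d\,2^{-d}\big].$$
This is negligible, because $2\delta<\eta/2$ and $d>m$. This proves (C1).

Let $F^*$ be the density of the shuffled row when its entries are instead independent with laws $\nu_{x_iy}$. It is the conditional expectation of $F$ given the orbits of the $x_i$. Consequently
$$\mathbb E\|F-F^*\|^2\le\mathbb E\|F-1\|^2=O(\varepsilon L).\tag{C2}$$
For every choice of the columns, $F$ and $F^*$ have the same one-entry marginal.

### 2. Replacing all rows

Suppose that we append $J$ independent draws from $p$ to the row and shuffle again. In the Hoeffding decomposition of $L^2(p^{\otimes k})$, the component of order $j$ of a symmetric function has the form $\sum_{|S|=j}\phi(a_S)$. Its squared norm is $\binom kj\|\phi\|^2$.

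After the new shuffle it becomes $\binom kj/\binom{k+J}j$ times the same sum over subsets of all $k+J$ positions. Its squared norm is therefore multiplied by
$$\binom kj\Big/\binom{k+J}j\le\Big(\frac k{k+J}\Big)^j .$$
The difference $F-F^*$ has no components of order 0 or 1. So the two enlarged lists are at total variation distance at most
$$\frac k{k+J}\,\|F-F^*\| .\tag{C3}$$

Row $l$ of the data consists of the $k=l-1$ entries $\xi(x_i,x_l)$ with $i<l$. Let $\mathcal H_l$ keep rows $2,\dots,l$ and, given the columns, draw each later entry independently from its law $\nu$. Then $\mathcal H_N=\mathcal H$, and the entries of $\mathcal H_1$ are independent given the orbits.

To compare $\mathcal H_l$ with $\mathcal H_{l-1}$, condition on $x_1,\dots,x_{l-1}$ and on the orbits of the other columns. Outside a negligible event, the orbit of $x_l$ is typical and all pairs satisfy Lemma 1. There are at least $k(N-l)$ entries in the later rows. They are independent of each other and of row $l$, and each has law at least $p/2$, where $p=p_{x_l}$.

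Each of these entries can thus be generated by tossing a fair coin, drawing from $p$ on heads and from $2\nu-p$ on tails. Reveal the coins, the entries drawn on tails, and the earlier rows. This can only increase total variation. What remains is row $l$ together with a binomial number $J$ of draws from $p$.

The bound $\mathbb E[1/(1+\mathrm{Bin}(r,\tfrac12))]\le2/(r+1)$ gives $\mathbb E[k/(k+J)]\le4/(N-l+1)$. The count $J$ is independent of the columns. By (C2) and (C3),
$$\mathrm{TV}(\mathcal H,\mathcal H_1)\le\sum_{l=2}^N\frac{C\sqrt{\varepsilon L}}{N-l+1}+o(1)=o(1).$$

### 3. Passing to a common density

We use the following consequence of [11]. Suppose that the laws $\nu_1,\dots,\nu_n$ have pairwise $\chi^2$ divergences at most $\Delta$. Take one independent draw from each and shuffle. The $\chi^2$ divergence of the result from $n$ independent draws from their average is at most $10\sum_{j=2}^n\Delta^j$.

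By Lemma 1, all our truncated laws equal $\varphi(1+o(1))$ on $I$, so $\Delta=o(1)$. This proves the first part of Theorem 2.

### 4. Pure noise

For pure noise there are no signal coordinates, and we take $d=T$, $v=1/T$ and $\beta=1$. Then $\nu_{xy}=p_y=f_d$, and the pair of correlations is exactly (B1).

The explicit densities give parts (i) and (ii) of Lemma 2 with $\varepsilon=L^4T^{-1/5}$. The exceptional event is $|\cos\psi|>T^{-1/5}$, which has probability at most $\exp(-c_0T^{3/5})$. They also give (iii) with $\sqrt{T/m}$ replaced by 1, so $B_0=CL$. Steps 1 and 2 then need only $k\le d-2$, which holds for $T>N$. Step 3 is unnecessary. ∎

## Appendix D: Twin models and the lower bounds

### 1. Matching the variances

Use $v=\theta^2/m+1/T$ for both models. In the first model, choose a random signal fraction $\vartheta$ so that
$$\lambda=(\vartheta^2/m+1/T)/v$$
is uniform on $[1-H/\sqrt N,\,1+H/\sqrt N]$. The constant $H$ is chosen below. Do the same with $m'$ in the second model.

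Since $\theta'^2/m'=(\theta^2/m)(1+O(1/m))$, these priors lie within $O(N^{-1/2})$ of $\theta$ and $\theta'$. The condition on $v$ in Appendix B holds with probability tending to one.

The moments of $\bar\nu$ are U-statistics with kernels $\mathbb E_g\,\xi(gx,y)^{2j}$. These kernels have the same conditional mean given $y$ as $\xi(x,y)^{2j}$. Their variances are $o(1)$ for $j\le48$, by Lemma 1 and the bound $|\xi|\le v^{-1/2}$. The derivation of (A3) therefore gives
$$\log\frac{\int a^{2j}d\bar\nu}{(2j-1)!!}=j(\Lambda-\log v)+j(j-1)\gamma+O_P\Big(\frac1{m^2}+\frac1{m\sqrt N}\Big)+o_P\Big(\frac1N\Big).\tag{D1}$$

Let $W$ be the variance of $\bar\nu$. Realize the columns as $K_\vartheta^{1/2}z_i$, with $\mathbf U$ and the standard Gaussian vectors $z_i$ independent of $\vartheta$. Then $W$ is the average over pairs of columns of
$$\frac{v^{-1}\big[\sum_{t\le m}x(t)^2y(t)^2+|x^\circ|^2|y^\circ|^2/d\big]}{|x|^2|y|^2}.$$
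The numerator is quadratic in $\vartheta$, and $|x|^2$ is affine in $\vartheta$.

Evaluate them at three fixed values of $\vartheta$. By the tail bound, with probability tending to one, they equal $\lambda+o(1)$ and $1+o(1)$ for all pairs at once. By interpolation, the same holds for their coefficients as polynomials in $\vartheta$. Hence $dW/d\lambda=1+o(1)$ uniformly on the support of the prior.

At $\lambda=1$, Eq. (D1) gives $|W-1|\le C/m+o_P(N^{-1/2})$, with $C$ independent of $H$. Change variables from $\lambda$ to $W$ at fixed $\mathbf U$ and $z_i$. This shows that the law of $W$ is within
$$\frac{C\sqrt N}{Hm}+o(1)$$
of the law of $\lambda$ in total variation. The same holds for the variance $W'$ in the second model.

For large $H$ we can therefore couple the two models so that $W=W'$ with probability at least $1/2$. If $m\gg\sqrt N$, this probability tends to one.

### 2. Matching the histograms

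On the event $W=W'$, use (D1) with $j=1$ to eliminate $\Lambda$. The moments of $\bar\nu$ and $\bar\nu'$ up to order 96 then differ by
$$O_P\Big(|\gamma-\gamma'|+\frac1{m^2}+\frac1{m\sqrt N}\Big)+o_P\Big(\frac1N\Big).\tag{D2}$$

In case (a) of Theorem 3, $s'=-s$. The priors and the rounding of $m'$ change $s$ and $\log u$ by $O(N^{-1/2})$. Equations (2) and (A1) give $\gamma-\gamma'=O_P(1/(m\sqrt N))$. So (D2) is $O_P(1/N)$, and it is $o_P(1/N)$ when $m\gg\sqrt N$.

In case (b), both $\gamma$ and $\gamma'$ are $O(1/N)$, so (D2) is again $O_P(1/N)$.

Now average the formula of Lemma 1 over pairs. The averaged coefficients $h_j$ are fixed linear combinations of the moments of $\bar\nu$. For the truncated laws, on the event $W=W'$, it follows that
$$\chi^2(\bar\nu\,\|\,\bar\nu')=O_P(N^{-2}).$$
The bound is $o_P(N^{-2})$ in case (a) with $m\gg\sqrt N$.

The divergence between samples of size $n$ is $(1+\chi^2)^n-1$. It is thus bounded on an event of probability at least $1/4$, and a bounded $\chi^2$ divergence keeps total variation away from 1. In case (a) with $m\gg\sqrt N$, it tends to zero in probability. Convexity of total variation and Theorem 2 now give Theorem 3. ∎

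### 3. The approximation factor

Suppose that an estimator achieves the factor $A$. Its success probability tends to one uniformly over the shrinking supports of our priors, since otherwise a sequence of models would violate the definition. If $\theta/\theta'>A$, the intervals $[m/A,Am]$ and $[m'/A,Am']$ are eventually disjoint. This forces $\mathrm{TV}(P,P')\to1$.

Take $m=\lfloor\mu\rfloor$. In the last two regimes of Theorem 1, condition (1) holds for both $m$ and $m'$ after decreasing $\eta$.

If $A<3$, choose $\theta<1$ with $4\theta-1>A$, and set $\theta'=\theta/(4\theta-1)$. This contradicts Theorem 3(a), so $A_*\ge3$.

If $\mu\asymp N$, choose any $\theta'<\theta/A$. This contradicts Theorem 3(b) for every finite $A$, so $A_*=\infty$.

Together with Appendix A, this proves Theorem 1. ∎
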